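\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=2.5cm,vmargin=2.3cm]{geometry}
\usepackage{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Inter-order inequalities for $L_p$-quantiles, and log-convexity in the order for the Student $t$ distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a Student $t$ distribution with $\nu$ degrees of freedom, the $L_p$- and $L_q$-quantiles coincide when $p+q=\nu+1$. We show that this identity is the equality case of two general inequalities. Let $1\le p<q$, and let $f$ be a density with a finite moment of order $q-1$. If $f$ is even and $f(\sqrt u)^{-2/(p+q)}$ is convex in $u$, the $L_q$-quantile is at most the $L_p$-quantile at every level $\tau>1/2$. Concavity reverses the inequality, and a third-order condition gives an ordering at all levels for skewed densities. Under each condition, equality at one of these levels forces a Student $t$ distribution. For the Student $t$ itself we order every pair of $L_p$-quantiles. For $\nu>1$ and $\tau>1/2$, we also prove that its $L_p$-quantile is a strictly log-convex function of $p\in[1,\nu]$.
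\end{abstract}

\section{Introduction}

The $L_p$-quantiles of \cite{Chen} form a scale of location and risk measures that contains the quantiles ($p=1$) and the expectiles of \cite{NP} ($p=2$). Using them requires a choice of both a level $\tau$ and an order $p$. Raising the level always gives a more conservative figure. Raising the order can move it in either direction.

The effect of the order is understood at extreme levels. For Pareto-type tails, \cite{Bellini} compared expectiles with quantiles as $\tau\to1$, and \cite{DGS} obtained the limiting ratio of $L_p$-quantiles to quantiles. At $\tau=1/2$, \cite{Kov} used monotonicity in $p$ to define skewness. Comparisons of $L_p$-quantiles connected with skewness also appear in \cite{ALO}. For the Student distribution $t_\nu$ there are exact identities at all levels. \cite{Koenker} showed that the quantiles and expectiles of $t_2$ agree, and \cite{BBP} extended this to the quantiles and $L_n$-quantiles of $t_n$. \cite{BMP22} then found a reflection formula for partial moments, which implies that the $L_p$- and $L_q$-quantiles agree whenever $p+q=\nu+1$. Real orders are covered in \cite{BMP24}.

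These identities say that the $L_p$-quantile of $t_\nu$ is a symmetric function of $p$. We ask what the shape of this function is, and what replaces the identities for other distributions. The paper makes two contributions.

First, we turn the reflection formula into inequalities. The density $f$ of $t_{p+q-1}$ has the property that $f^{-2/(p+q)}$ is a quadratic polynomial. We show that a one-sided departure from this property orders the $L_p$- and $L_q$-quantiles. For even densities the condition is convexity or concavity as a function of $y^2$, and the ordering holds for all $\tau>1/2$. For densities on the line or a right half-line, concavity of the derivative gives an ordering for all $\tau\in(0,1)$. In particular, two distinct orders of $t_\nu$ with $p+q\ne\nu+1$ never give the same value at a level other than $1/2$.

Second, for $\nu>1$ and every $\tau>1/2$, we prove that the $L_p$-quantile of $t_\nu$ is strictly log-convex in $p$ on $[1,\nu]$, the interval on which the reflection acts. Moments are log-convex in their order by H\"older's inequality, but that argument does not apply to a quantity defined implicitly by a ratio of moments. Our proof uses a differential equation for the partial moments. We are not aware of earlier versions of either contribution.

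Section \ref{sec:bg} fixes the notation. Section \ref{sec:mom} states the inequalities between partial moments, and Section \ref{sec:q} contains the results on $L_p$-quantiles. The longer proofs are in the Appendix.

\section{Mathematical background}\label{sec:bg}

Let $Y$ have density $f$. For real $p\ge1$ with $\E|Y|^{p-1}<\infty$, the upper and lower partial moments of order $p-1$ about $m$ are
\[
U_p(m)=\int_0^\infty t^{p-1}f(m+t)\,dt,\qquad D_p(m)=\int_0^\infty t^{p-1}f(m-t)\,dt .
\]
The law $t_\nu$, $\nu>0$, has density proportional to $(\nu+y^2)^{-(\nu+1)/2}$.

Whenever two orders $1\le p<q$ are fixed, we write $N=(p+q)/2>1$ and $k=q-p$. For $0<\Pp(Y>m)<1$ we set
\[
r_+(m)=\left(\frac{U_q(m)}{U_p(m)}\right)^{1/k},\qquad r_-(m)=\left(\frac{D_q(m)}{D_p(m)}\right)^{1/k}.
\]
Given $r>0$, let $\psi(t)=t^{p-1}(t^k-r^k)$ for $t>0$ and $\psi(t)=0$ for $t\le0$. Then
\begin{equation}\label{eq:sign}
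\sgn\int_0^\infty\psi(t)f(m\pm t)\,dt=\sgn\,(r_\pm(m)-r).
\end{equation}
For $0\le\alpha<\beta\le\infty$, the substitution $t\mapsto r^2/t$ gives
\begin{equation}\label{eq:inv}
\int_\alpha^\beta\psi(t)g(t)\,dt=-\int_{r^2/\beta}^{r^2/\alpha}\psi(t)\Big(\frac rt\Big)^{2N}g\Big(\frac{r^2}t\Big)dt .
\end{equation}
The functions
\[
g_\pm(t)=(t^2\pm2mt+r^2)^{-N}
\]
satisfy $(r/t)^{2N}g_\pm(r^2/t)=g_\pm(t)$ wherever the quadratic is positive. Taking $r^2=m^2+\nu$, we recover the reflection formula of \cite{BMP22,BMP24}:
\begin{equation}\label{eq:refl}
r_+(m)=r_-(m)=\sqrt{m^2+\nu}\qquad\text{if }Y\sim t_\nu\text{ and }p+q=\nu+1 .
\end{equation}
Comparing a function with its image under an inversion is the idea of the method of moving spheres \citep{LZ}, from which we borrow it.

We use two classical facts. A second divided difference $\phi[x_0,x_1,x_2]$ is an average of $\phi''/2$, with a weight that is positive inside the interval spanned by the three points. By Khinchin's theorem \citep[Section V.9]{Feller}, a random variable with a nonincreasing density on $(0,b)$ is distributed as $\xi Z$, where $\xi$ is uniform on $(0,1)$ and independent of $Z\in(0,b]$.

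\section{Inequalities between partial moments}\label{sec:mom}

In this section $1\le p<q$ and $\E|Y|^{q-1}<\infty$. We start with symmetric distributions.

\begin{theorem}\label{th:sym}
Let $f$ be even, and put $\varphi(u)=f(\sqrt u)^{-2/(p+q)}\in(0,\infty]$ for $u>0$. Let $m>0$ satisfy $\Pp(Y>m)>0$.
\begin{enumerate}
\item[(1)] If $\varphi$ is convex, then $r_+(m)\le r_-(m)$.
\item[(2)] If $\varphi$ is finite and concave, then $r_+(m)\ge r_-(m)$.
\end{enumerate}
In either case, equality holds if and only if $Y$ is a multiple of a $t_{p+q-1}$ variable.
\end{theorem}
\begin{proof}
See Appendix \ref{A:sym}.
\end{proof}

\begin{remark}
If $f$ is positive and twice differentiable with $f'<0$ on $(0,\infty)$, define
\[
\gamma(y)=\frac1{2y}\,\frac{d}{dy}\left(-\frac{yf(y)}{f'(y)}\right).
\]
Differentiation shows that $\varphi''(y^2)$ has the sign of $1/(p+q)-\gamma(y)$. Thus a single function checks the hypothesis for all pairs of orders. For $t_\nu$ it is the constant $1/(\nu+1)$.
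\end{remark}

The next result concerns distributions skewed to the right. Applying it to $-Y$ covers those skewed to the left.

\begin{theorem}\label{th:skew}
Let $f$ be positive on $(l,\infty)$ and zero elsewhere, where $-\infty\le l<\infty$. Suppose that $\phi=f^{-2/(p+q)}$ is differentiable on $(l,\infty)$ and that $\phi'$ is concave. Then $r_+(m)\ge r_-(m)$ for every $m>l$. Equality holds at a given $m$ if and only if $Y$ is an affine transformation of a $t_{p+q-1}$ variable.
\end{theorem}
\begin{proof}
See Appendix \ref{A:skew}.
\end{proof}

\section{On the $L_p$-quantile as a function of its order}\label{sec:q}

Let $G_p=D_p/(D_p+U_p)$. This is a continuous distribution function, and for $p>1$ it is strictly increasing wherever $0<G_p<1$. The $L_p$-quantile at level $\tau\in(0,1)$ is
\[
\rho_{p,\tau}=\inf\{m:G_p(m)\ge\tau\}.
\]
It solves $\tau U_p(m)=(1-\tau)D_p(m)$, the first order condition for the asymmetric $p$-power loss.

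\begin{theorem}\label{th:comp}
Let $1\le p<q$ and $\E|Y|^{q-1}<\infty$, and suppose that $Y$ is not an affine transformation of a $t_{p+q-1}$ variable.
\begin{enumerate}
\item[(1)] If $f$ is even and $f(\sqrt u)^{-2/(p+q)}$ is convex in $u>0$, then $\rho_{q,\tau}<\rho_{p,\tau}$ for all $\tau\in(1/2,1)$.
\item[(2)] If $f$ is even and $f(\sqrt u)^{-2/(p+q)}$ is finite and concave in $u>0$, then $\rho_{q,\tau}>\rho_{p,\tau}$ for all $\tau\in(1/2,1)$.
\item[(3)] If $f$ satisfies the hypotheses of Theorem \ref{th:skew}, then $\rho_{q,\tau}>\rho_{p,\tau}$ for all $\tau\in(0,1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $m=\rho_{p,\tau}$. Then $0<\Pp(Y>m)<1$, and $m>0$ in cases (1) and (2). Since
\[
\frac{D_q(m)}{U_q(m)}=\frac{\tau}{1-\tau}\left(\frac{r_-(m)}{r_+(m)}\right)^k,
\]
the difference $\rho_{q,\tau}-m$ has the sign of $r_+(m)-r_-(m)$. Apply Theorems \ref{th:sym} and \ref{th:skew}.
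\end{proof}

For $t_\nu$ the function $\varphi$ is proportional to $(\nu+u)^{(\nu+1)/(p+q)}$. Together with \eqref{eq:refl}, Theorem \ref{th:comp} therefore orders all of its $L_p$-quantiles.

\begin{corollary}\label{cor:t}
Let $Y\sim t_\nu$ with $\nu>0$, let $1\le p<q<\nu+1$, and let $\tau\in(1/2,1)$. Then
\[
\sgn(\rho_{q,\tau}-\rho_{p,\tau})=\sgn(p+q-\nu-1).
\]
\end{corollary}

For $\nu\ge1$, the least conservative order is thus $(\nu+1)/2$, whatever the level $\tau>1/2$. Our second main result describes the curve more precisely.

\begin{theorem}\label{th:convex}
Let $Y\sim t_\nu$ with $\nu>1$, and let $\tau\in(1/2,1)$. Then
\[
\frac{\partial^2}{\partial p^2}\log\rho_{p,\tau}>0\qquad\text{for all }p\in[1,\nu].
\]
\end{theorem}
\begin{proof}
See Appendix \ref{A:convex}.
\end{proof}

\begin{remark}
For $\nu\ge2$, the quantile and the expectile now bound the other orders:
\[
\rho_{p,\tau}\le\rho_{1,\tau}^{\,2-p}\rho_{2,\tau}^{\,p-1}\quad(1\le p\le2),\qquad
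\rho_{p,\tau}\ge\rho_{1,\tau}^{\,2-p}\rho_{2,\tau}^{\,p-1}\quad(2\le p\le\nu).
\]
As $\nu\to\infty$, the partial moments converge to those of the standard normal law. For $\tau>1/2$ the normal $L_p$-quantile is therefore log-convex on $[1,\infty)$, and it is strictly decreasing by Theorem \ref{th:comp}(1). For $t_\nu$ and $\nu<p<\nu+1$, Corollary \ref{cor:t} gives monotonicity, but we do not prove convexity.
\end{remark}

We close with some standard heavy-tailed models. In the first two parts, Theorem \ref{th:comp} gives exactly the pairs of orders for which the stated inequality holds.

\begin{corollary}
Let $1\le p<q<\nu+1$.
\begin{enumerate}
\item[(1)] Let $f(y)\propto(1+|y|^\beta)^{-(\nu+1)/\beta}$, the generalized $t$ density of \cite{MN}. If $\beta>2$, then $\rho_{q,\tau}<\rho_{p,\tau}$ for all $\tau>1/2$ if and only if $p+q\le\nu+1$. If $0<\beta<2$, then $\rho_{q,\tau}>\rho_{p,\tau}$ for all $\tau>1/2$ if and only if $p+q\ge\nu+1$.
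\item[(2)] For the Pareto and inverse gamma distributions with tail index $\nu$, we have $\rho_{q,\tau}>\rho_{p,\tau}$ for all $\tau\in(0,1)$ if and only if $p+q\ge\nu+1$.
\item[(3)] Let $f(y)\propto(1+y^2)^{-(\nu+1)/2}e^{b\arctan y}$ with $b>0$, a Pearson IV density. If $p+q=\nu+1$, then $\rho_{q,\tau}>\rho_{p,\tau}$ for all $\tau\in(0,1)$.
\end{enumerate}
\end{corollary}
\begin{proof}
We ignore positive constant factors. In (1), $\varphi$ is the power $(\nu+1)/(p+q)$ of $(1+u^{\beta/2})^{2/\beta}$. The latter function is convex for $\beta>2$ and concave for $\beta<2$, which gives sufficiency.

In (2), $\phi(y)=y^\delta e^{c/y}$, where $c\ge0$ and $\delta=(\nu+1)/N$. If $p+q\ge\nu+1$, then $\delta\in(1,2]$. With $w=c/y$,
\[
\phi'''(y)=-y^{\delta-3}e^{w}\Big\{(2-\delta)\big[3w^2-3(\delta-1)w+\delta(\delta-1)\big]+w^3\Big\}\le0,
\]
because the quadratic in brackets has negative discriminant.

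In (3), $\phi(y)=(1+y^2)e^{-c\arctan y}$ with $c=b/N$, and
\[
\phi'''(y)=-c(c^2+4)(1+y^2)^{-2}e^{-c\arctan y}<0 .
\]

Necessity in (1) and (2) follows from the tail asymptotics, as in \cite{DGS}. If $f(y)\sim Cy^{-\nu-1}$ as $y\to\infty$, dominated convergence gives $U_p(m)/D_p(m)\sim C\,\mathrm B(p,\nu+1-p)\,m^{-\nu}$. This Beta function is strictly log-convex in $p$ and symmetric about $(\nu+1)/2$. Hence, if $p+q\ne\nu+1$, the difference $\rho_{q,\tau}-\rho_{p,\tau}$ has the sign of $p+q-\nu-1$ for $\tau$ close to $1$.
\end{proof}

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{th:sym}}\label{A:sym}

Fix $m,r>0$. Put $c=r^2-m^2$ and $y_*=\sqrt{\max(-c,0)}<m$, and let
\[
\Psi_+(y)=\psi(y-m),\qquad\Psi_-(y)=\psi(m+y)+\psi(m-y).
\]
Since $f$ is even, the integrals in \eqref{eq:sign} equal $\int_0^\infty\Psi_\pm f$. Define
\[
K_\pm(y)=\int_y^\infty\Psi_\pm(v)\,(v^2+c)^{-N}dv
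\]
for $y_*<y\le\infty$, and also for $y=0$ when $c>0$.

\begin{lemma}\label{lem:K}
\begin{enumerate}
\item[(1)] $\Psi_-\ge0$ on $(0,y_*)$.
\item[(2)] $K_+=0$ on $(y_*,m]$, $K_+>0$ on $(m,\infty)$, and $K_->0$ on $(y_*,\infty)$. If $c>0$, then $K_\pm(0)=0$.
\item[(3)] $K_+/K_-$ increases strictly from $0$ to $1$ on $[m,\infty)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Here $(m+y)(m-y)>r^2$. If $t=m-y\ge r$, both terms of $\Psi_-$ are nonnegative. Otherwise, as $\psi$ increases on $(r,\infty)$,
\[
\psi(m+y)\ge\psi(r^2/t)=(r/t)^{p+q-2}|\psi(t)|\ge|\psi(t)|.
\]

(2) We have $K_+(y)=\int_{(y-m)_+}^\infty\psi g_+$. By \eqref{eq:inv}, $\psi g_+$ has zero integral over $(0,\infty)$ and over each interval $(\alpha,r^2/\alpha)$ with $\alpha<r$. As $\psi>0$ on $(r,\infty)$, the claims about $K_+$ follow. Next, \eqref{eq:inv} gives
\[
K_-(y)=\int_{m+y}^\infty\psi g_-+\int_0^{(m-y)_+}\psi g_-=\int_{m+y}^{\beta}\psi g_-,\qquad\beta=\frac{r^2}{(m-y)_+}\in(m+y,\infty].
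\]
This is positive if $m+y\ge r$. If $m+y<r$, then $c>0$ and the lower limit can be replaced by $r^2/(m+y)>r$. That number is less than $\beta$ for $y>0$ and equals $\beta$ for $y=0$.

(3) For $y>m$ write $t_\pm=y\mp m$, so that $K_\pm'(y)=-\psi(t_\pm)(y^2+c)^{-N}$. There are three ranges.

Suppose that $t_+>r$. On $(r,\infty)$ the function
\[
\frac{\psi'(t)}{\psi(t)}=\frac{p-1}t+\frac{k}{t\,(1-(r/t)^k)}
\]
is strictly decreasing, so $\psi(v-m)/\psi(v+m)$ increases strictly to $1$ for $v>m+r$. The ratio $K_+(y)/K_-(y)$ is its average over $(y,\infty)$ for a fixed positive weight, and so it also increases strictly to $1$.

If $t_+<r<t_-$, then $K_+'>0>K_-'$.

If $t_-<r$, then $c>0$, $K_\pm'>0$ and $K_\pm(y)=\int_0^{t_\pm}|\psi|g_\pm$. Hence
\[
\frac{K_\pm(y)}{K_\pm'(y)}=t_\pm\int_0^1\sigma^{p-1}\,\frac{r^k-\sigma^kt_\pm^k}{r^k-t_\pm^k}\left(\frac{y^2+c}{((1-\sigma)m\pm\sigma y)^2+c}\right)^{N}d\sigma .
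\]
Each factor that depends on the sign is larger for the minus sign. Therefore $K_+'/K_+>K_-'/K_-$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sym}]
Choose $r=r_+(m)$, so that $\int_m^\infty\Psi_+f=0$. For $y>y_*$ put
\[
H(y)=f(y)(y^2+c)^N=\left(\frac{y^2+c}{\varphi(y^2)}\right)^N.
\]

We first show that $c>0$ in the concave case. In that case $\varphi(u)/u$ is nonincreasing, so $c\le0$ would make $H$ nondecreasing. Fubini's theorem would give
\[
0=\int_m^\infty\Psi_+f=\int_0^\infty K_+\big(\inf\{y>m:H(y)>\lambda\}\big)\,d\lambda,
\]
and $H$ would be a positive constant on $(m,\infty)$ by Lemma \ref{lem:K}(2). Concavity would then give $\varphi(u)\le C(u+c)\le Cu$ for all $u>0$. This contradicts the integrability of $f$ at $0$.

For $\lambda>0$ define
\[
\begin{aligned}
I_\lambda&=\{y>y_*:H(y)>\lambda\},&\epsilon&=1&&\text{in the convex case},\\
I_\lambda&=\{y>0:H(y)\le\lambda\},&\epsilon&=-1&&\text{in the concave case}.
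\end{aligned}
\]
These sets are nested. They are intervals, because $u+c-\lambda^{1/N}\varphi(u)$ is concave in the first case and convex in the second. Let $a_\lambda\le b_\lambda$ be the endpoints of a nonempty $I_\lambda$. If $c\le0$, then $a_\lambda>y_*$, since $(y^2+c)^{-N}$ is not integrable at $y_*$. Fubini's theorem, with $K_\pm(0)=0$ in the concave case, yields
\begin{equation}\label{eq:layer}
\int_{y_*}^\infty\Psi_\pm f=\epsilon\int\big[K_\pm(a_\lambda)-K_\pm(b_\lambda)\big]\,d\lambda .
\end{equation}
Here and below $\lambda$ ranges over the values with $I_\lambda\neq\emptyset$.

Let $y_0=\inf_\lambda b_\lambda$, so that $a_\lambda\le y_0\le b_\lambda$ for all $\lambda$. We claim that $y_0>m$. Otherwise $K_+(a_\lambda)=0$ for all $\lambda$, and \eqref{eq:layer} forces $b_\lambda\notin(m,\infty)$ for almost all $\lambda$. Then $H$ equals a constant $\lambda_0>0$ on $(m,\infty)$. Thus $\varphi$ agrees with the affine function $\lambda_0^{-1/N}(u+c)$ on a half-line. It lies above this function everywhere in the convex case and below it in the concave case. So $\lambda_0$ is the maximum, respectively the minimum, of $H$, and every nonempty $I_\lambda$ contains $(m,\infty)$. This gives $y_0=\infty$, a contradiction.

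Put $\vartheta=K_+(y_0)/K_-(y_0)>0$, with $\vartheta=1$ if $y_0=\infty$. By Lemma \ref{lem:K}, the function $\Delta=\vartheta K_--K_+$ is positive on $(y_*,y_0)$ and negative on $(y_0,\infty)$. From \eqref{eq:layer},
\begin{equation}\label{eq:final}
\epsilon\,\vartheta\int_{y_*}^\infty\Psi_-f=\int\big[\Delta(a_\lambda)-\Delta(b_\lambda)\big]\,d\lambda\ge0 .
\end{equation}
In the concave case $y_*=0$, and in the convex case $\int_0^{y_*}\Psi_-f\ge0$ by Lemma \ref{lem:K}(1). Hence $\epsilon\int_0^\infty\Psi_-f\ge0$, and \eqref{eq:sign} gives both inequalities.

If $r_-(m)=r$, then \eqref{eq:final} is an equality, so $a_\lambda,b_\lambda\in\{y_*,y_0,\infty\}$ for almost all $\lambda$. Thus $H$ takes constant values $H_1$ on $(y_*,y_0)$ and $H_2$ on $(y_0,\infty)$. If $y_0<\infty$, then
\[
0=\int_m^\infty\Psi_+f=(H_2-H_1)K_+(y_0),
\]
so $H_1=H_2$. In all cases $f$ is a positive multiple of $(y^2+c)^{-N}$ almost everywhere on $(y_*,\infty)$. Integrability forces $c>0$, so $Y$ is a multiple of a $t_{2N-1}$ variable. The converse is \eqref{eq:refl}.
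\end{proof}

\subsection{Proof of Theorem \ref{th:skew}}\label{A:skew}

\begin{proof}
Choose $r=r_+(m)$ and write $t^*=r^2/t$. By \eqref{eq:inv},
\begin{equation}\label{eq:fold}
\int_0^\infty\psi(t)f(m\pm t)\,dt=\int_r^\infty\psi(t)\Big[f(m\pm t)-(r/t)^{2N}f(m\pm t^*)\Big]dt .
\end{equation}
For $t>r$ with $m\pm t>l$, the bracket has the sign of
\[
\frac{\phi(m\pm t^*)}{t^*}-\frac{\phi(m\pm t)}t=(t-t^*)\big(d_0-d_\pm(t)\big),
\]
where $d_0=\phi(m)/r^2$ and $d_\pm(t)=\phi[m,m\pm t^*,m\pm t]$.

With the plus sign, \eqref{eq:fold} vanishes, so $d_+(t_0)=d_0$ for some $t_0>r$. Since $\phi''$, which exists almost everywhere, is nonincreasing, $d_-(t)\ge d_+(t_0)=d_0$. The bracket with the minus sign is therefore nonpositive when $m-t>l$. It is also nonpositive when $m-t\le l$, as then $f(m-t)=0$. Hence $r_-(m)\le r$.

Suppose that equality holds. Then $l=-\infty$, since otherwise the bracket is negative for all large $t$. Moreover $d_-(t)=d_+(t_0)$ for all $t>r$, so $\phi''=2d_0$ on $(-\infty,m+t_0)$. It follows that $d_+(t)\le d_0$ for all $t>r$, and the vanishing of \eqref{eq:fold} forces $d_+\equiv d_0$. Thus $\phi''=2d_0$ on $\R$. So $\phi$ is a positive quadratic, and $Y$ is an affine transformation of a $t_{2N-1}$ variable. The converse is \eqref{eq:refl}.
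\end{proof}

\subsection{Proof of Theorem \ref{th:convex}}\label{A:convex}

Put
\[
p_*=\frac{\nu+1}2>1,\qquad s=p-p_*,\qquad\kappa=p_*(p_*-1),\qquad\zeta=1-s^2 .
\]
The condition $p\in[1,\nu]$ reads $|s|\le p_*-1$. Rescaling $Y$ adds a constant to $\log\rho_{p,\tau}$, so we take $f(y)\propto(1+y^2)^{-p_*}$. The integral defining $U_p(m)$ is smooth in $(m,p)\in\R\times(0,\nu+1)$.

The density satisfies $(1+y^2)f''+(2p_*+2)yf'+2p_*f=0$. Setting $y=m+t$, multiplying by $t^{p-1}$ and integrating by parts, we get
\[
(1+m^2)U_p''+2(1-s)\,m\,U_p'-(p-1)(2p_*-p)\,U_p=0 .
\]
Consequently $u(m)=(1+m^2)^{(1-s)/2}U_p(m)$ solves
\begin{equation}\label{eq:ode}
u''=Wu,\qquad W(m)=\frac{\kappa}{1+m^2}+\frac{\zeta}{(1+m^2)^2}.
\end{equation}
The substitution $t\mapsto mt$ in $U_p$ shows that
\begin{equation}\label{eq:infty}
u(m)=m^{1-p_*}A(m^{-2},p)\qquad(m>0),
\end{equation}
where $A$ is smooth and positive on $[0,\infty)\times(0,\nu+1)$.

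By symmetry $D_p(m)=U_p(-m)$. So $\rho_{p,\tau}$ is the solution of
\[
\Lambda(m):=\log\frac{u(-m)}{u(m)}=\Lambda_0,\qquad\Lambda_0=\log\frac\tau{1-\tau}>0 .
\]
Both $u(m)$ and $u(-m)$ solve \eqref{eq:ode}, so their Wronskian is constant and $(e^{\Lambda})'$ is a constant multiple of $u^{-2}$. The constant is positive, because $\Lambda$ tends to $\infty$. In particular $\Lambda'>0$, and $\rho_{p,\tau}$ is smooth in $p$.

\begin{lemma}\label{lem:mono}
The function $(1+m^2)\Lambda'(m)$ is nondecreasing on $(0,\infty)$. If $s^2\ge1/4$, so is $m\Lambda'(m)$.
\end{lemma}
\begin{proof}
We use a Sturm comparison. Let $v>0$ solve $v''=Pv$ on $(-\ell,\ell)$, $\ell\le\infty$, where $P$ is even and nondecreasing on $[0,\ell)$. Assume that $v,v'\to0$ at $\ell$ and that $L(t)=\log(v(-t)/v(t))$ is increasing. We claim that $L$ is convex on $[0,\ell)$.

The function $h=-v'/v$ satisfies $h'=h^2-P$. Therefore
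\[
L'(t)=h(t)+h(-t),\qquad L''(t)=L'(t)\big(h(t)-h(-t)\big).
\]
Fix $t>0$, and let $v_1(\sigma)=v(\sigma+t)$ and $v_2(\sigma)=v(\sigma-t)$ for $0\le\sigma<\ell-t$. Then
\[
(v_1'v_2-v_1v_2')'=\big(P(\sigma+t)-P(\sigma-t)\big)v_1v_2\ge0,
\]
and $v_1'v_2-v_1v_2'$ tends to $0$ at the right endpoint. It is thus nonpositive at $\sigma=0$. This says that $h(t)\ge h(-t)$, and proves the claim.

By \eqref{eq:ode} and \eqref{eq:infty}, the claim applies to
\[
v(\theta)=\cos\theta\;u(\tan\theta),\qquad P(\theta)=\frac{\kappa}{\cos^2\theta}-s^2,\qquad\ell=\frac\pi2,
\]
which gives the first assertion. For $s^2\ge1/4$ it also applies to
\[
v(t)=\frac{u(\sinh t)}{\sqrt{\cosh t}},\qquad P(t)=\frac{\nu^2}4-\frac{s^2-1/4}{\cosh^2t},\qquad\ell=\infty .
\]
Then $\sqrt{1+m^2}\,\Lambda'(m)$ is nondecreasing, and hence so is $m\Lambda'(m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:convex}]
\emph{Step 1: differentiation at a fixed level.} Fix $p_0\in[1,\nu]$. Let $m_0=\rho_{p_0,\tau}$ and $x(p)=\log(\rho_{p,\tau}/m_0)$. The function $\tilde u(m)=u(e^xm)$ solves $\tilde u''=\widetilde W\tilde u$ with $\widetilde W(m)=e^{2x}W(e^xm)$. With $h=-\tilde u'/\tilde u$ we have, for all $p$ near $p_0$,
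\begin{equation}\label{eq:ric}
h'=h^2-\widetilde W,\qquad\int_{-m_0}^{m_0}h\,dm=\Lambda_0 .
\end{equation}
Dots denote total derivatives in $p$ at $p_0$, where $x=0$. We must show that $\ddot x>0$. The first equation in \eqref{eq:ric} gives
\[
(u^2\dot h)'=-u^2\dot{\widetilde W},\qquad(u^2\ddot h)'=-u^2\big(\ddot{\widetilde W}-2\dot h^2\big).
\]
By \eqref{eq:infty}, $\dot h$ and $\ddot h$ are $O(m^{-3})$ as $m\to\infty$. Hence
\[
\dot h(m)=u(m)^{-2}\int_m^\infty u^2\,\dot{\widetilde W},\qquad
\ddot h(m)\le u(m)^{-2}\int_m^\infty u^2\,\ddot{\widetilde W}.
\]
We integrate over $(-m_0,m_0)$ and use the second equation in \eqref{eq:ric}. This yields
\begin{equation}\label{eq:var}
\int_\R w\,\dot{\widetilde W}\,dm=0,\qquad\int_\R w\,\ddot{\widetilde W}\,dm\ge0,
\end{equation}
where $w(m)=0$ for $m\le-m_0$ and, for $m>-m_0$,
\[
w(m)=u(m)^2\int_{-m_0}^{\min(m,m_0)}u^{-2}=\frac{e^{\min(\Lambda(m),\Lambda_0)}-e^{-\Lambda_0}}{\Lambda'(m)\,e^{\Lambda(m)}} .
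\]
As $\widetilde W$ is even, only $w(m)+w(-m)=2\chi(m)/\Lambda'(m)$ matters, where
\[
\chi(m)=\begin{cases}1-e^{-\Lambda_0}\cosh\Lambda(m),&0<m\le m_0,\\ e^{-\Lambda(m)}\sinh\Lambda_0,&m\ge m_0.\end{cases}
\]
The function $\chi$ is continuous, positive and decreasing.

\emph{Step 2: reduction to two moments.} Put $d=(1+m^2)^{-2}$ and $C=(1-m^2)/(1+m^2)$. At $x=0$ the partial derivatives of $\widetilde W$ are
\begin{gather*}
\widetilde W_x=2d(\kappa+\zeta C),\qquad\widetilde W_{xx}=2d\big(2\kappa C+\zeta(3C^2-1)\big),\\
\widetilde W_s=-2sd,\qquad\widetilde W_{xs}=-4sdC,\qquad\widetilde W_{ss}=-2d .
\end{gather*}
Let $\mu$ be the probability measure on $(0,\infty)$ with density proportional to $\chi d/\Lambda'$. Set
\[
c_1=\int C\,d\mu,\qquad c_2=\int C^2\,d\mu,\qquad B=\kappa+\zeta c_1 .
\]
We have $B>0$. Indeed, the computation of Step 1, with only $x$ varying, gives $\int w\widetilde W_x\,dm=m_0\Lambda'(m_0)>0$. Now \eqref{eq:var} reads
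\[
B\dot x=s,\qquad B\ddot x+\big(2\kappa c_1+\zeta(3c_2-1)\big)\dot x^2-4sc_1\dot x-1\ge0 .
\]
Eliminating $\dot x$, we obtain
\begin{equation}\label{eq:key}
B^3\ddot x\ge B^2+s^2R,\qquad R=2\kappa c_1+\zeta\,(1+4c_1^2-3c_2).
\end{equation}

\emph{Step 3: the case $s^2\le1$.} Under $\mu$, the variable $\theta=\arctan m$ has density proportional to $\chi/((1+m^2)\Lambda')$ on $(0,\pi/2)$. This is nonincreasing by Lemma \ref{lem:mono}. By Khinchin's theorem, $\theta$ is distributed as $\xi Z$ with $Z\in(0,\pi/2]$. Since $C=\cos2\theta$,
\[
c_1=\E\frac{\sin2Z}{2Z}\ge0,\qquad c_2=\frac12+\frac12\,\E\frac{\sin2Z\cos2Z}{2Z}\le\frac{1+c_1}2 .
\]
Therefore
\[
1+4c_1^2-3c_2\ge4c_1^2-\tfrac32c_1-\tfrac12\ge-\tfrac{41}{64}.
\]
As $0\le\zeta\le1$, we get $R\ge-1$ and $B\ge\kappa$. The right-hand side of the inequality in \eqref{eq:key} is then at least $\kappa^2-s^2$. This is positive, because $|s|\le p_*-1<\kappa$.

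\emph{Step 4: the case $s^2>1$.} Under $\mu$, the variable $\eta=m^2/(1+m^2)$ has density proportional to $\chi/(m\Lambda')$ on $(0,1)$. This too is nonincreasing by Lemma \ref{lem:mono}, so $\eta$ is distributed as $\xi Z$ with $Z\in(0,1]$. Since $C=1-2\eta$,
\[
c_1=1-\E Z\ge0,\qquad c_2=1-2\,\E Z+\tfrac43\,\E Z^2,
\]
and so $1+4c_1^2-3c_2=2c_1-4\Var Z$. Hence
\[
R=2(\kappa+\zeta)\,c_1-4\zeta\Var Z\ge0,
\]
because $\zeta<0$ and $\kappa+\zeta\ge\kappa+1-(p_*-1)^2=p_*$. By \eqref{eq:key}, $\ddot x\ge1/B>0$.
\end{proof}

\end{document}
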